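\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Alt}{\mathit{Alt}}
\newcommand{\fav}{\mathit{fav}}
\newcommand{\Close}{\mathbf{1}_{\mathrm{close}}}
\newcommand{\Clear}{\mathbf{1}_{\mathrm{clear}}}

\title{Diffusion of Responsibility and Majority Rule\\ under Private Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-making mechanism is ``diffusion-free'' if at most one agent is ever responsible for its outcome. Naumov and Tao proved that a finite deterministic mechanism with public consecutive moves can be diffusion-free only if it elects a dictator. This paper asks whether such an election can aggregate preferences that the agents hold privately.

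The main result is that it cannot carry out majority rule in a large group, even approximately. Let each agent support a proposal independently with an unknown probability that has an absolutely continuous prior density. Then, in every Bayesian equilibrium of every such mechanism with sufficiently many agents, a clear majority loses with probability bounded away from zero. In ex post equilibrium, the same agent always gets her way, on any common domain of preferences with unique favorites.

The restrictions on the mechanism matter. Majority rule becomes possible if two agents may share responsibility. It is also possible with a secret ballot followed by a lottery, provided that the prior exceeds a threshold that we determine exactly. The main proof studies an impostor who poses as a supporter until a bounded amount of information becomes public.
\end{abstract}

\section{Introduction}

When people and machines decide together, one would like to be able to name the party that answers for the result. Building on the principle of alternative possibilities discussed by \citet{f69}, the AI literature calls an agent {\em responsible} for an outcome if, at some point, she had a strategy to prevent it. A mechanism is {\em diffusion-free} if no outcome has two responsible agents.

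\citet{nt25diffusion} studied finite deterministic mechanisms in which the agents move one at a time and in public. They proved that a diffusion-free mechanism for two agents is a dictatorship. For more agents, it is an {\em elected dictatorship}: on every path, someone eventually gains the power to choose any alternative.

The second conclusion does not sound alarming, because electing a decision-maker is a familiar way to run a democracy. Consider three trustees, A, B, and C, who must accept or reject a proposal, see Figure~\ref{trustees}. Trustee B states her position. Then A appoints either B or C, and the appointee decides. This is the ``kingmaker'' mechanism of \citet{hs78} with an opening statement added. Only the appointee is responsible. Suppose that B is sincere and that A appoints B exactly when the two of them agree. Then the decision is always the one favored by the majority. It appears that the trustees can have both democracy and individual accountability.

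\begin{figure}[ht]
\centering
\begin{tikzpicture}[level distance=11mm,
 level 1/.style={sibling distance=56mm},
 level 2/.style={sibling distance=28mm},
 level 3/.style={sibling distance=12mm},
 ag/.style={circle,draw,inner sep=2pt}]
\node[ag]{B}
 child{node[ag]{A}
   child{node[ag]{B} child{node{Yes}} child{node{No}}}
   child{node[ag]{C} child{node{Yes}} child{node{No}}}
   edge from parent node[above left]{\small says Yes}}
 child{node[ag]{A}
   child{node[ag]{B} child{node{Yes}} child{node{No}}}
   child{node[ag]{C} child{node{Yes}} child{node{No}}}
   edge from parent node[above right]{\small says No}};
\end{tikzpicture}
\caption{Trustees mechanism}\label{trustees}
\end{figure}

However, nothing binds a dictator to what she said before her election. The Federalists of Pennsylvania met a similar difficulty in 1796, when their presidential elector Samuel Miles voted for Jefferson. In our example, suppose that A and C favor the proposal and B opposes it. Trustee B can say Yes, receive the appointment, and decide No.

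Can a cleverer mechanism keep such impostors out? The answer depends on what the agents are assumed to believe. First, we can ask for strategies that are optimal whatever the preferences of the others are, that is, for an {\em ex post equilibrium}~\citep{bm05}. Assume that all agents have the same set of possible preferences, each with a unique favorite. In Theorem~\ref{ex post theorem}, we prove that {\bf in any ex post equilibrium of a deterministic diffusion-free mechanism, one fixed agent always gets her favorite alternative}. Thus, outright dictatorship returns for any number of agents. Adding lotteries to the election yields only a dictator drawn with fixed probabilities.

Ex post equilibrium is a demanding notion. In a {\em Bayesian equilibrium}, a strategy only needs to be optimal on average. Suppose that each trustee favors the proposal independently with probability $p$, where $p$ is unknown and uniform on $[0,1]$. A lie is now a gamble for B. If A opposes the proposal too, then the lie hands the decision to C. This risk exactly offsets the gain, so sincere behavior is an equilibrium. Hence, a diffusion-free mechanism does implement majority rule for three agents. One might expect large groups to be easier, because each impostor has only a small chance of being elected.

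The opposite is true. In Theorem~\ref{main theorem}, our main result, we show that {\bf if $p$ has an absolutely continuous density, then in every Bayesian equilibrium of every large deterministic diffusion-free mechanism, a clear majority loses with probability at least a fixed $c>0$}. The theorem covers every supermajority quota, and it covers elected dictatorships that use public lotteries. The mechanism may be tailored to the prior and may have any finite number of rounds, and the agents may randomize. The constant $c$ depends only on the prior and the quota.

Informally, the only thing that deters an impostor is the fear of tipping a close race. In a public process, everyone eventually sees whether the race is close. This happens while most agents have disclosed almost nothing about themselves. An impostor can therefore keep up the pretense if the race is lopsided and abandon it otherwise.

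Two further results show that the restrictions on the mechanism are needed. Theorem~\ref{secret theorem} gives a threshold on the prior above which {\bf a secret ballot followed by a lottery implements a given quota} in large groups, and below which no way of electing a dictator approximates it. For the uniform prior, the quotas $1/2$, $2/3$, and $3/4$ are feasible, but $4/5$ is not. Theorem~\ref{two theorem} shows that {\bf if two agents may be responsible, then every strategy-proof rule on a finite domain can be implemented in public}.

Earlier work on these mechanisms concerns what the agents can do, rather than what they want to do. \citet{nt25gap} proved that a deterministic Yes/No mechanism has {\em at least} one responsible agent at each outcome iff it is an elected dictatorship. Thus, Theorems~\ref{main theorem} and~\ref{ex post theorem} also apply to consecutive mechanisms that are ``gap-free'' in this sense. \citet{jn25} found the complexity of verifying both properties and left the design of accountable mechanisms for future work. \citet{mn26} studied how to reassign control so that several agents are responsible for each harmful outcome.

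Theorem~\ref{ex post theorem} resembles the theorems of \citet{g73,g77} and \citet{s75}. Those theorems need at least three alternatives and a rich domain, see also \citet{csz14}. They fail for Yes/No decisions and for single-peaked preferences~\citep{m80}, both of which our theorem covers. The closest relatives of Theorem~\ref{main theorem} that we know are the failures of aggregation in polls and nonbinding votes addressed to a fixed decision-maker~\citep{ms08,lm11,b17}, and the model of \citet{gp14}, in which candidates have private preferences. Those works analyze particular games, whereas Theorem~\ref{main theorem} ranges over all finite public consecutive procedures for choosing the decision-maker. Our proofs borrow four standard tools: deviations that combine lying with disobedience~\citep{m82}, the product structure of public transcripts~\citep{bjks04}, the Margulis--Russo formula~\citep{r81}, and the integration by parts behind the van Trees inequality~\citep{gl95}.

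The next section defines mechanisms and equilibria. The section after it develops the lemmas and proves the four theorems. Three supporting proofs appear in the appendix.

\section{Decision-Making Mechanisms}

We use the model of \citet{nt25diffusion}, extended with optional public lotteries. Every move is seen by all agents.

\begin{definition}\label{mechanism}
A {\bf mechanism} consists of
\begin{enumerate}
\item a set $\Ag$ of $n$ agents and a finite set $\Alt$ of at least two alternatives,
\item a finite rooted tree in which each non-leaf node either belongs to an agent or is a chance node with a fixed probability distribution on its children,
\item a labeling of the leaves with alternatives that uses every alternative.
\end{enumerate}
A mechanism is {\bf deterministic} if it has no chance nodes.
\end{definition}

The {\em decision} is the label of the leaf that is reached. An agent {\em can force} an alternative $y$ at a node if she can choose her moves from that node on so that the decision is $y$, whatever the other agents and chance do. She {\em can prevent} $y$ if she can similarly ensure that the decision is not $y$. Each node counts as its own ancestor.

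\begin{definition}
An agent is {\bf responsible} at a leaf if she can prevent the label of this leaf at one of its ancestors. A mechanism is {\bf diffusion-free} if at most one agent is responsible at each leaf.
\end{definition}

\begin{definition}
An agent is a {\bf dictator at a node} if she can force each alternative there. A mechanism is an {\bf elected dictatorship} if each root-to-leaf path has a node with a dictator.
\end{definition}

We call the first such node on a path an {\em election node}. Its dictator is the {\em winner}. The winner is unique because two agents cannot force different alternatives at the same node. The mechanism in Figure~\ref{trustees} is diffusion-free, and its election nodes are the four parents of the leaves.

The next lemma is Theorem~1 of \citet{nt25diffusion}. For completeness, the appendix gives a short direct proof.

\begin{lemma}[Naumov and Tao]\label{NT lemma}
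Every deterministic diffusion-free mechanism is an elected dictatorship.
\end{lemma}

We now add preferences to the model.

\begin{definition}\label{domain}
A {\bf domain} is a set $\Theta$ of ``types'', common to all agents. Each type $t$ has a utility function $u_t:\Alt\to\mathbb{R}$ with a unique maximizer $\fav(t)$. At least two types have different favorites.
\end{definition}

A {\em profile} $\theta\in\Theta^{\Ag}$ assigns a type to each agent. By $\theta[a\mapsto t]$ we denote the profile obtained by changing the type of agent $a$ to $t$. A {\em strategy} of an agent specifies a probability distribution on the children of each of her nodes. A {\em plan} $\sigma$ specifies a strategy $\sigma_a^t$ for each agent $a$ and type $t$. Under profile $\theta$, agent $a$ uses $\sigma_a^{\theta_a}$.

\begin{definition}
A plan $\sigma$ is an {\bf ex post equilibrium} if there is no profile under which an agent can increase her expected utility by changing only her own strategy.
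\end{definition}

The sincere plan of the trustees is not an ex post equilibrium, as we saw in the introduction.

For Bayesian equilibria, we take $\Theta=\{0,1\}$ with $\fav(1)=\text{Yes}$ and $\fav(0)=\text{No}$. The set $\Alt$ may contain other alternatives too. A {\em prior} is an absolutely continuous function $\pi:[0,1]\to[0,\infty)$ with integral $1$. For example, any continuously differentiable density on $[0,1]$ is a prior. A number $p$ is drawn with density $\pi$. Given $p$, each agent independently has type $1$ with probability $p$. An agent observes her own type, but not $p$.

\begin{definition}
A plan $\sigma$ is a {\bf Bayesian equilibrium} if, for each agent $a$ and type $t$, strategy $\sigma_a^t$ maximizes her expected utility conditional on $\theta_a=t$ when the other agents follow $\sigma$.
\end{definition}

Every ex post equilibrium on this domain is a Bayesian equilibrium for every prior. For an agent of type $0$, the conditional density of $p$ is proportional to
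\begin{equation}\label{phi}
\varphi(p)=(1-p)\,\pi(p).
\end{equation}
In Figure~\ref{trustees}, let $\pi=1$ and let B have type $0$. If she is sincere, then Yes has probability $\int_0^1 2(1-p)p^2\,dp=1/6$. If she says Yes and decides No when appointed, then Yes has probability $\int_0^1 2(1-p)^2p\,dp=1/6$. Type $1$ is symmetric, and the other moves are clearly optimal. Thus, the sincere plan is a Bayesian equilibrium.

\begin{definition}\label{upset}
Let $q\in(0,1)$, and let $N$ be the number of agents of type $1$. The {\bf quota rule} chooses Yes if $N\ge qn$ and No otherwise. A decision is a {\bf $c$-upset} if it is No while $N>(q+c)n$, or it is Yes while $N<(q-c)n$.
\end{definition}

For $q=1/2$, a $c$-upset defeats a majority that leads by more than $2cn$ agents.

\section{Technical Results}

We first study how the identity of the winner can depend on the profile. This gives Theorem~\ref{ex post theorem}. We then introduce {\em checkpoints} and {\em impostor strategies}, which give Theorem~\ref{main theorem}. The theorems are stated in the last two subsections.

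Both arguments use the following operation. Let $s$ be a strategy of agent $a$ in an elected dictatorship. By $s\triangleright y$ we denote the strategy that forces $y$ from each election node won by $a$ and agrees with $s$ elsewhere. Replacing $s$ with $s\triangleright y$ does not change the probability of any leaf at which another agent is the winner.

\begin{lemma}\label{winner lemma}
In an ex post or a Bayesian equilibrium of an elected dictatorship, under each profile, the decision is the favorite of the winner with probability one.
\end{lemma}
\begin{proof}
Suppose that, under a profile $\theta$, with positive probability agent $a$ wins and the decision is not $\fav(t)$, where $t=\theta_a$. Replace $\sigma_a^t$ with $\sigma_a^t\triangleright\fav(t)$. This does not lower her expected utility for any types of the others, and it raises her expected utility under $\theta$. In the Bayesian setting, every profile has positive probability. Thus, $\sigma$ is not an equilibrium in either sense.
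\end{proof}

\subsection{Election Rules}

An {\em election rule} $d$ maps each profile $\theta$ to a probability distribution $(d_a(\theta))_{a\in\Ag}$ on the agents. We think of the agents as reporting their types in secret. A winner is then drawn according to $d$ and chooses her true favorite. Define
$$
r(t,s)=u_t(\fav(t))-u_t(\fav(s)),\qquad
L_t(\theta)=\sum_{b\in\Ag}d_b(\theta)\,r(t,\theta_b).
$$
By Definition~\ref{domain}, $r(t,s)\ge0$, with equality iff $\fav(t)=\fav(s)$.

\begin{definition}\label{truthful}
An election rule is {\bf ex post truthful} if, for each profile $\theta$, agent $a$, and type $t$,
\begin{equation}\label{IC}
L_t(\theta[a\mapsto t])\le L_t(\theta)-d_a(\theta)\,r(t,\theta_a).
\end{equation}
\end{definition}

The left side is the expected loss of agent $a$ of type $t$ when she reports $t$. The right side is her expected loss when she reports $\theta_a$. The last term is subtracted because she loses nothing when she wins.

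\begin{lemma}\label{induced lemma}
Fix an ex post equilibrium of an elected dictatorship. Let $d_a(\theta)$ be the probability that agent $a$ wins under profile $\theta$. Then $d$ is ex post truthful.
\end{lemma}
\begin{proof}
Consider profile $\theta[a\mapsto t]$. By Lemma~\ref{winner lemma}, the two sides of~\eqref{IC} are the expected losses of agent $a$ from the strategies $\sigma_a^t$ and $\sigma_a^{\theta_a}\triangleright\fav(t)$, respectively.
\end{proof}

In the rest of this subsection, $d$ is any ex post truthful election rule. Let $\bar t$ be the profile in which every agent has type $t$. Put $w^t=d(\bar t)$ and
$$
Z_t(\theta)=\sum_{b\in\Ag}\bigl(d_b(\theta)-w^t_b\bigr)\,r(t,\theta_b).
$$
Subtracting $\sum_{b\ne a}w^t_b\,r(t,\theta_b)$ from both sides of~\eqref{IC} gives
\begin{equation}\label{ICZ}
Z_t(\theta[a\mapsto t])\le Z_t(\theta)-\bigl(d_a(\theta)-w^t_a\bigr)\,r(t,\theta_a).
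\end{equation}

\begin{lemma}\label{nonnegative lemma}
$Z_t(\theta)\ge0$ for each type $t$ and profile $\theta$.
\end{lemma}
\begin{proof}
We use induction on the number $k$ of agents whose type in $\theta$ is not $t$. If $k=0$, then $Z_t(\theta)=0$.

If $k=1$, then $\theta=\bar t[a\mapsto s]$ for some $a$ and $s$. Thus, $Z_t(\theta)=(d_a(\theta)-w_a^t)\,r(t,s)$. This is zero if $\fav(s)=\fav(t)$. Otherwise, $r(s,t)>0$. Inequality~\eqref{IC} for profile $\bar t$, agent $a$, and type $s$ reads
$$
(1-d_a(\theta))\,r(s,t)\le(1-w_a^t)\,r(s,t).
$$
Hence, $d_a(\theta)\ge w_a^t$, and so $Z_t(\theta)\ge0$.

If $k\ge2$, add up inequalities~\eqref{ICZ} over the $k$ agents whose type is not $t$. The left sides are nonnegative by the induction hypothesis. The right sides add up to $(k-1)Z_t(\theta)$. Therefore, $Z_t(\theta)\ge0$.
\end{proof}

\begin{lemma}\label{equality lemma}
If $Z_t(\theta)\le0$, then $d_a(\theta)=w_a^t$ for each agent $a$ such that $\fav(\theta_a)\ne\fav(t)$.
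\end{lemma}
\begin{proof}
By inequality~\eqref{ICZ} and Lemma~\ref{nonnegative lemma}, each term $(d_a(\theta)-w^t_a)\,r(t,\theta_a)$ is at most $Z_t(\theta)\le0$. The sum of these terms is nonnegative by Lemma~\ref{nonnegative lemma}. Hence, all of them are zero.
\end{proof}

\begin{lemma}\label{constant lemma}
Every ex post truthful election rule is constant.
\end{lemma}
\begin{proof}
Suppose that $\fav(s)\ne\fav(t)$. Then $Z_t(\bar s)=r(t,s)\sum_b(w_b^s-w_b^t)=0$. Thus, $w^s=w^t$ by Lemma~\ref{equality lemma}. Two types with the same favorite can both be compared with a third type that has a different favorite. Hence, all vectors $w^t$ are equal to a single vector $w$.

Any profile can be reached from a unanimous one by changing one type at a time. So, it suffices to show that $d(\theta)=w$ implies $d(\theta')=w$, where $\theta'=\theta[a\mapsto t]$. Let $G$ be the set of agents whose favorite in $\theta'$ is $\fav(t)$.

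If $d(\theta)=w$, then the right side of~\eqref{ICZ} is zero. Thus, $Z_t(\theta')\le0$. By Lemma~\ref{equality lemma}, $d_b(\theta')=w_b$ for each $b\notin G$. It follows that $\sum_{b\in G}(d_b(\theta')-w_b)=0$. Take a type $s$ with $\fav(s)\ne\fav(t)$. The value $r(s,\theta'_b)$ is the same for all $b\in G$. Hence, $Z_s(\theta')=0$. By Lemma~\ref{equality lemma} again, $d_b(\theta')=w_b$ for each $b\in G$.
\end{proof}

\subsection{Checkpoints}

In this subsection and the next one, we fix a prior $\pi$, a quota $q\in(0,1)$, a number $K\ge1$, an elected dictatorship with $n\ge K$ agents, and a Bayesian equilibrium $\sigma$. We write $P_p$ and $E_p$ for probability and expectation under $\sigma$, given $p\in(0,1)$. We also put
$$
z=p-q,\qquad \beta=\frac{1}{\min(q,1-q)},\qquad m(p)=\min(p,1-p).
$$

It is convenient for all types to become public at the end. To arrange this, replace each leaf with a roll call in which every agent in turn announces $0$ or $1$. All new leaves keep the old label. Extend $\sigma$ by truthful announcements. The roll call cannot affect the decision. Hence, the election nodes are unchanged, the extended plan is a Bayesian equilibrium, and the joint distribution of the types and the decision is the same. From now on, we work with the extended mechanism.

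For a node $h$, let $\lambda_a^t(h)$ be the product of the probabilities that $\sigma_a^t$ gives to the moves of agent $a$ on the path to $h$. Let $\kappa(h)$ be the corresponding product for the chance nodes. The probability that the profile is $\theta$ and node $h$ is reached equals
\begin{equation}\label{product}
P_p(\theta,h)=\kappa(h)\prod_{a}p^{\theta_a}(1-p)^{1-\theta_a}\,\lambda_a^{\theta_a}(h).
\end{equation}
We call $h$ {\em live} if $P_p(h)>0$. This property does not depend on $p\in(0,1)$.

\begin{definition}
Let $h$ be a live node and $\bar\lambda_a(h)=q\lambda_a^1(h)+(1-q)\lambda_a^0(h)$. The {\bf lean} of agent $a$ at node $h$ is
$$
x_a(h)=\frac{\lambda_a^1(h)-\lambda_a^0(h)}{\bar\lambda_a(h)}.
$$
\end{definition}

The lean measures what the moves of an agent have disclosed. For the sincere plan in Figure~\ref{trustees} and $q=1/2$, after B says Yes, her lean is $2$ and the other two leans are $0$. In general, $|x_a(h)|\le\beta$ and
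\begin{equation}\label{ratios}
\frac{\lambda_a^1(h)}{\bar\lambda_a(h)}=1+(1-q)x_a(h),\qquad
\frac{\lambda_a^0(h)}{\bar\lambda_a(h)}=1-qx_a(h).
\end{equation}
Because of the roll call, a live leaf determines the profile. We denote the lean of agent $a$ at the leaf by $\xi_a$. Thus, $\xi_a=1/q$ if $\theta_a=1$, and $\xi_a=-1/(1-q)$ if $\theta_a=0$. In these two cases, $1+z\xi_a$ equals $p/q$ and $(1-p)/(1-q)$, respectively.

\begin{lemma}\label{product lemma}
For each live node $h$,
\begin{enumerate}
\item $P_p(h)=P_q(h)\prod_a(1+zx_a(h))$,
\item under $P_p$, the types are independent conditional on reaching $h$,
\item $E_q[\xi_a\mid h]=x_a(h)$, and $E_p[F\mid h]=E_q[F\cdot(1+z\xi_a)\mid h]/(1+zx_a(h))$ for each function $F$ of $\theta_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $p\lambda_a^1(h)+(1-p)\lambda_a^0(h)=\bar\lambda_a(h)(1+zx_a(h))$. Thus, summing~\eqref{product} over $\theta$ gives item~1. Dividing~\eqref{product} by this sum gives item~2 and
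$$
P_p(\theta_a=t\mid h)=\frac{p^t(1-p)^{1-t}\,\lambda_a^t(h)}{\bar\lambda_a(h)(1+zx_a(h))}.
$$
Item~3 follows from this formula and its special case $p=q$.
\end{proof}

Let $J(h)=\sum_a x_a(h)^2$ and $M(h)=\sum_a x_a(h)$. Informally, $J$ measures how much has been disclosed, and $M$ shows which side appears to be ahead.

\begin{definition}\label{checkpoint}
The {\bf checkpoint} of a live leaf is the first node $h$ on the path to it such that $J(h)\ge K$. The checkpoint is {\bf close} if $|M(h)|\le K^{3/4}$ and {\bf clear} otherwise.
\end{definition}

The checkpoint exists because $J\ge n\ge K$ at each live leaf. It may come before or after the election node. At the root, $J=0$, and each move changes at most one lean. Hence, at each checkpoint $h$,
\begin{equation}\label{J bound}
K\le J(h)\le K+\beta^2.
\end{equation}
We write $\Close$ and $\Clear$ for the indicators of the two kinds of checkpoints. Let $f(p)=E_p[\Clear]$. By Lemma~\ref{product lemma}, $f$ is a polynomial. The next lemma shows that, for large $K$, the checkpoint distinguishes $p=q$ from any other fixed value of $p$.

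\begin{lemma}\label{test lemma}
$f(q)\le (K+\beta^2)/K^{3/2}$ and $f(p)\ge1-\exp\bigl(K^{3/4}-z^2K/(2+2\beta)\bigr)$.
\end{lemma}
\begin{proof}
In this proof, all leans are taken at the checkpoint. The probabilities of the checkpoints add up to one. Thus, by item~1 of Lemma~\ref{product lemma}, the polynomial $E_q[\prod_a(1+zx_a)]$ in $z$ is identically $1$. Its coefficient at $z^2$ is $E_q[M^2-J]/2$. Hence, $E_q[M^2]=E_q[J]\le K+\beta^2$. The first claim follows by Markov's inequality.

For $-1<v\le\beta$, we have
$$
v-\ln(1+v)=\int_0^v\frac{s}{1+s}\,ds\ge\frac{v^2}{2+2\beta}.
$$
Apply this to $v=zx_a$. By~\eqref{J bound}, at a close checkpoint,
$$
\prod_a(1+zx_a)\le\exp\Bigl(zM-\frac{z^2J}{2+2\beta}\Bigr)\le\exp\Bigl(K^{3/4}-\frac{z^2K}{2+2\beta}\Bigr).
$$
The second claim follows because $1-f(p)=E_q[\Close\prod_a(1+zx_a)]$.
\end{proof}

\subsection{Impostor Strategies}

An impostor is an opponent of the proposal who imitates a supporter. At the checkpoint, she abandons the pretense if the race is close, unless she has already leaned too far toward Yes.

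\begin{definition}\label{impostor}
The {\bf impostor strategy} $\tau_a$ follows $\sigma_a^1$ until a checkpoint $h$ is reached. If $h$ is close and $x_a(h)\le1$, then it {\bf reverts}: it follows $\sigma_a^0$ from $h$ on. Otherwise, it continues to follow $\sigma_a^1$.
\end{definition}

If the strategy reverts at $h$, then $1-qx_a(h)\ge1-q>0$. Thus, $\lambda_a^0(h)>0$ by~\eqref{ratios}. It follows that only live nodes are reached when $a$ uses $\tau_a$ and the others follow $\sigma$. Elsewhere, $\tau_a$ can be defined arbitrarily.

For a live leaf with checkpoint $h$, define
\begin{equation}\label{delta}
\delta_a=\begin{cases}
x_a(h)\,\dfrac{1-q\xi_a}{1-qx_a(h)},&\text{if $\tau_a$ reverts at $h$},\\[2ex]
\xi_a,&\text{otherwise},
\end{cases}
\qquad
T_a=\frac{\delta_a}{1+z\xi_a},\qquad T=\sum_aT_a.
\end{equation}
Let $Q^0_{a,p}$ and $Q_{a,p}$ be the distributions of the leaf when agent $a$ uses $\sigma_a^0$ and $\tau_a$, respectively. In both cases, the other agents draw their types with parameter $p$ and follow $\sigma$.

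\begin{lemma}\label{density lemma}
$Q_{a,p}(\omega)-Q^0_{a,p}(\omega)=T_a(\omega)P_p(\omega)$ for each live leaf $\omega$. If the checkpoint of $\omega$ is clear, then $Q_{a,p}(\omega)=\theta_aP_p(\omega)/p$.
\end{lemma}
\begin{proof}
The three probabilities of $\omega$ are products that differ only in the factor contributed by agent $a$. Divide this factor by $\bar\lambda_a(\omega)$ and use~\eqref{ratios}. For $P_p$, the result is $1+z\xi_a$. For $Q^0_{a,p}$, it is $1-q\xi_a$. For $Q_{a,p}$, if the strategy does not revert, it is
$$
1+(1-q)\xi_a=(1-q\xi_a)+\delta_a.
$$
If the strategy reverts at checkpoint $h$, it is
$$
\frac{\lambda_a^1(h)}{\lambda_a^0(h)}\cdot\frac{\lambda_a^0(\omega)}{\bar\lambda_a(\omega)}
=\frac{1+(1-q)x_a(h)}{1-qx_a(h)}\,(1-q\xi_a)=(1-q\xi_a)+\delta_a.
$$
This proves the first claim. At a clear checkpoint, the strategy does not revert, and $(1+(1-q)\xi_a)/(1+z\xi_a)=\theta_a/p$.
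\end{proof}

Let $Y$ be the indicator of the decision Yes, and let $g(p)=E_p[Y\,\Clear]$. This is also a polynomial. The next lemma adds up the equilibrium conditions of all $n$ potential impostors.

\begin{lemma}\label{incentive lemma}
$\displaystyle\int_0^1\varphi\, g\,dp\le\int_0^1\varphi\,E_p[YT]\,dp$.
\end{lemma}
\begin{proof}
Let agent $a$ of type $0$ switch from $\sigma_a^0$ to $\tau_a\triangleright\text{No}$. By Lemma~\ref{winner lemma}, each live leaf is labeled Yes or No. Hence, under both strategies, the decision is Yes or No. Given $p$, the switch changes the probability of Yes by
$$
Q_{a,p}(Y=1)-Q_{a,p}(Y=1,\ a\text{ wins})-Q^0_{a,p}(Y=1).
$$
At a live leaf where $Y=1$ and $a$ wins, $\theta_a=1$ by Lemma~\ref{winner lemma}. Thus, by Lemma~\ref{density lemma} and $1/p\ge1$, the change is at most
$$
E_p[YT_a]-P_p(Y=1,\ a\text{ wins, the checkpoint is clear}).
$$
Because $\sigma$ is an equilibrium, the switch cannot lower the probability of Yes conditional on $\theta_a=0$. By~\eqref{phi}, the integral of the last expression against $\varphi$ is therefore nonnegative. Add up these inequalities over $a$, using that each leaf has exactly one winner.
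\end{proof}

We evaluate $E_p[YT]$ separately for the two kinds of checkpoints.

\begin{lemma}\label{derivative lemma}
$E_p[Y\,\Clear T]=g'(p)$ and $E_p[\Close T]=-f'(p)$.
\end{lemma}
\begin{proof}
Let $\omega$ be a live leaf with a clear checkpoint. By~\eqref{delta} and item~1 of Lemma~\ref{product lemma},
$$
T(\omega)P_p(\omega)=P_p(\omega)\sum_a\frac{\xi_a}{1+z\xi_a}=\frac{d}{dp}P_p(\omega).
$$
Summing over leaves gives $E_p[Y\,\Clear T]=g'(p)$ and $E_p[\Clear T]=f'(p)$. Both $Q_{a,p}$ and $Q^0_{a,p}$ are probability distributions on the live leaves. Hence, $E_p[T]=0$ by Lemma~\ref{density lemma}, which gives the second claim.
\end{proof}

The next lemma is the reason for reverting. Although $T$ is a sum of $n$ terms, its second moment on close checkpoints has a bound that does not involve $n$. The proof is in the appendix.

\begin{lemma}\label{moment lemma}
There is a constant $\Gamma$, depending only on $K$ and $q$, such that $E_p[\Close T^2]\le\Gamma/m(p)$ for each $p\in(0,1)$.
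\end{lemma}

Let $\chi(p)=1$ if $p>q$ and $\chi(p)=0$ otherwise. The {\em error} of the decision is
$$
e(p)=P_p(Y\ne\chi(p)).
$$

\begin{lemma}\label{key lemma}
Let $W=\varphi+|\varphi'|+\varphi\sqrt{\Gamma/m}$. Then
$$
\int_0^1W\sqrt e\,dp\ \ge\ \int_q^1\varphi f\,dp-\varphi(q)f(q).
$$
\end{lemma}
\begin{proof}
Note that $|g-\chi f|\le e$. Hence,
\begin{equation}\label{step 1}
\int_0^1\varphi g\ge\int_q^1\varphi f-\int_0^1\varphi e.
\end{equation}
The function $\varphi$ is absolutely continuous, $\varphi(1)=0$, and $\varphi(0)g(0)\ge0$. Integrating by parts twice gives
\begin{equation}\label{step 2}
\begin{split}
\int_0^1\varphi g'\le-\int_0^1\varphi'g
&\le-\int_q^1\varphi'f+\int_0^1|\varphi'|e\\
&=\varphi(q)f(q)+\int_q^1\varphi f'+\int_0^1|\varphi'|e.
\end{split}
\end{equation}
Write $Y=\chi+(Y-\chi)$. By Lemma~\ref{derivative lemma}, the Cauchy--Schwarz inequality, and Lemma~\ref{moment lemma},
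\begin{equation}\label{step 3}
\int_0^1\varphi\,E_p[Y\,\Close T]\le-\int_q^1\varphi f'+\int_0^1\varphi\sqrt{e\,\Gamma/m}.
\end{equation}
By Lemmas~\ref{incentive lemma} and~\ref{derivative lemma}, the left side of~\eqref{step 1} is at most the sum of the left sides of~\eqref{step 2} and~\eqref{step 3}. The two integrals of $\varphi f'$ cancel. The lemma follows because $e\le\sqrt e$.
\end{proof}

The last lemma converts a lower bound on the error into a lower bound on the probability of an upset. It applies to any random Yes/No decision, however it is produced. The proof is in the appendix.

\begin{lemma}\label{conversion lemma}
Let $\gamma>0$, and let $W\ge0$ be an integrable function on $[0,1]$ that vanishes almost everywhere on the set where $\pi=0$. There are $c>0$ and $n_0$, depending only on $\pi$, $q$, $\gamma$, and $W$, with the following property. If $n\ge n_0$ and $\int_0^1W\sqrt e\,dp\ge\gamma$, then the decision is a $c$-upset with probability at least $c$.
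\end{lemma}

\subsection{Impossibility Results}

We can now assemble the proof of the main theorem.

\begin{theorem}\label{main theorem}
For each absolutely continuous density $\pi$ on $[0,1]$ and each quota $q\in(0,1)$, there are $c>0$ and $n_0$ such that the following holds. In every Bayesian equilibrium of every elected dictatorship with $n\ge n_0$ agents, the decision is a $c$-upset with probability at least $c$. In particular, this holds for every deterministic diffusion-free mechanism with $n\ge n_0$ agents.
\end{theorem}
\begin{proof}
Exchanging Yes and No replaces $p$ with $1-p$ and $q$ with $1-q$, and it preserves the notion of a $c$-upset. Thus, we can assume that $\pi$ has positive mass on $(q,1)$. Put $\gamma=\frac12\int_q^1\varphi\,dp>0$.

By Lemma~\ref{test lemma}, the right side of the inequality in Lemma~\ref{key lemma} is at least
$$
\int_q^1\varphi(p)\max\Bigl\{0,\ 1-\exp\Bigl(K^{3/4}-\frac{(p-q)^2K}{2+2\beta}\Bigr)\Bigr\}\,dp-\varphi(q)\,\frac{K+\beta^2}{K^{3/2}}.
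$$
This expression depends only on $\pi$, $q$, and $K$. By dominated convergence, it tends to $2\gamma$ as $K\to\infty$. Fix $K$ for which it is at least $\gamma$. Then $\int_0^1W\sqrt e\,dp\ge\gamma$ in every Bayesian equilibrium of every elected dictatorship with $n\ge K$ agents.

The function $W$ of Lemma~\ref{key lemma} now depends only on $\pi$ and $q$. It is integrable because $\varphi$ is bounded and both $\varphi'$ and $m^{-1/2}$ are integrable. At an interior point where $\pi=0$, the function $\varphi$ attains its minimum $0$. Thus, $\varphi'=0$ at each such point where the derivative exists. Hence, $W$ vanishes almost everywhere on the set where $\pi=0$.

The first claim follows from Lemma~\ref{conversion lemma}, after increasing $n_0$ to at least $K$. The second follows from Lemma~\ref{NT lemma}.
\end{proof}

The trustees example shows that the restriction to large $n$ cannot be dropped. For ex post equilibria, no such restriction is needed.

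\begin{theorem}\label{ex post theorem}
Consider any domain in the sense of Definition~\ref{domain} and any ex post equilibrium of an elected dictatorship.
\begin{enumerate}
\item The probability that a given agent wins does not depend on the profile, and the decision is the favorite of the winner.
\item If the mechanism is deterministic, then one agent wins with probability one under all profiles.
\end{enumerate}
In particular, in any ex post equilibrium of a deterministic diffusion-free mechanism, one fixed agent always gets her favorite alternative.
\end{theorem}
\begin{proof}
Item~1 follows from Lemmas~\ref{winner lemma}, \ref{induced lemma}, and~\ref{constant lemma}. Let $w_a$ be the probability that agent $a$ wins.

For item~2, take types $t$ and $s$ with different favorites. Consider the profile in which agent $a$ has type $t$ and all others have type $s$. The decision is $\fav(t)$ with probability $w_a$ and $\fav(s)$ otherwise. For a node $h$ reached with positive probability, let $\mu(h)$ be the conditional probability of $\fav(t)$.

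If such a node $h$ is not a leaf, then it belongs to an agent, who strictly prefers one of these two alternatives. Hence, all children that she chooses with positive probability have the same value of $\mu$. Otherwise, she would gain by always choosing the best of them. This common value is $\mu(h)$. Thus, $\mu$ is constant along each path of positive probability. It equals $w_a$ at the root and $0$ or $1$ at a leaf. Therefore, $w_a\in\{0,1\}$ for each agent $a$, which proves item~2. The last claim follows from Lemma~\ref{NT lemma}.
\end{proof}

\subsection{Possibility Results}

The proof of Theorem~\ref{main theorem} relies on information becoming public gradually, see inequality~\eqref{J bound}. A secret ballot has no such property. We now determine how much secrecy can help.

Call an election rule on $\Theta=\{0,1\}$ {\em Bayesian truthful} if no agent of either type gains in expectation from a false report when the others report truthfully. As before, the winner chooses her true favorite. These rules account for arbitrary elections, including those with private messages or mediators. Indeed, consider any procedure that ends by naming a winner who then chooses freely. The winning probabilities in any of its Bayesian equilibria form a Bayesian truthful rule, because each type can imitate the other during the election. Define
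$$
\Delta_0=(1-q)\pi(q)-\int_q^1\frac{1-p}{p}\,\pi(p)\,dp,\qquad
\Delta_1=q\,\pi(q)-\int_0^q\frac{p}{1-p}\,\pi(p)\,dp.
$$
Informally, $\Delta_t$ compares the risk that a liar of type $t$ tips a close race with her chance of winning office on behalf of the other side.

\begin{theorem}\label{secret theorem}
Let $\pi$ be an absolutely continuous density on $[0,1]$, and let $q\in(0,1)$.
\begin{enumerate}
\item If $\min(\Delta_0,\Delta_1)>0$, then, for all large $n$, some Bayesian truthful election rule always produces the decision of the quota rule.
\item If $\min(\Delta_0,\Delta_1)<0$, then there is $c>0$ such that, for all large $n$, every Bayesian truthful election rule produces a $c$-upset with probability at least $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
For an election rule $d$, let $y(\theta)=\sum_{b:\,\theta_b=1}d_b(\theta)$ be the probability of Yes. In this proof, let $g(p)=E_p[y]$. Given $p$, a false report by agent $a$ of type $0$ changes the probability of Yes by
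$$
E_p\bigl[y(\theta[a\mapsto1])-y(\theta[a\mapsto0])\bigr]-E_p\bigl[d_a(\theta[a\mapsto1])\bigr].
$$
Summed over $a$, the first expectation gives $g'(p)$, as one sees by differentiating the product measure. The second gives $g(p)/p$. Note that $g(0)=0$ and $\varphi(1)=0$. Thus, after integration by parts, the sum of the truthfulness conditions for type $0$ becomes
\begin{equation}\label{secret IC}
-\int_0^1\varphi'g\,dp-\int_0^1\frac{\varphi g}{p}\,dp\ \ge\ 0.
\end{equation}
If $g$ is replaced with $\chi$, then the left side equals $\Delta_0$.

For item~1, apply the quota rule to the reports and draw the winner uniformly from the agents who reported the prevailing side. This rule treats all agents alike. Hence, it is truthful for type $0$ iff~\eqref{secret IC} holds. Here $g(p)=P_p(N\ge qn)$, which tends to $\chi(p)$ for $p\ne q$. Also, $g(p)/p\le1/q$ by Markov's inequality. By dominated convergence, the left side of~\eqref{secret IC} tends to $\Delta_0>0$. For type $1$, exchange the roles of Yes and No and use $(1-g(p))/(1-p)\le1/(1-q)$. The corresponding limit is $\Delta_1>0$.

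For item~2, we can assume by symmetry that $\Delta_0<0$. Because $|g-\chi|=e$, the left side of~\eqref{secret IC} is at most $\Delta_0+\int_0^1(|\varphi'|+\varphi/q)\,e\,dp$. Since $e\le\sqrt e$, Lemma~\ref{conversion lemma} applies with $W=|\varphi'|+\varphi/q$ and $\gamma=-\Delta_0$.
\end{proof}

In the procedure of item~1, for large $n$, no agent can guarantee that she is drawn. Thus, the winner is the only responsible agent. For the uniform prior,
$$
\Delta_0=2(1-q)+\ln q,\qquad \Delta_1=2q+\ln(1-q).
$$
Both are positive for $q=1/2$, $2/3$, and $3/4$, while $\Delta_1<0$ for $q=4/5$. So, under the uniform prior, a secret election implements majority rule exactly in large groups, although no public election approximates it.

Finally, we return to public mechanisms and allow the smallest possible amount of diffusion. A rule $F:\Theta^{\Ag}\to\Alt$ is {\em strategy-proof} if $u_{\theta_a}(F(\theta))\ge u_{\theta_a}(F(\theta[a\mapsto t]))$ for all $\theta$, $a$, and $t$. Quota rules are examples.

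\begin{theorem}\label{two theorem}
Let the domain be finite, let $n\ge2$, and let $F$ be a strategy-proof rule. Some deterministic mechanism with at most two responsible agents at each leaf has an ex post equilibrium whose decision is $F(\theta)$ under each profile $\theta$.
\end{theorem}
\begin{proof}
Fix two agents, a chair and a deputy. All agents announce their types in turn. Let $y$ be the value of $F$ at the announced profile. The chair either enacts $y$ or passes. If she passes, then the deputy chooses any alternative.

From any node, these two agents together can secure any alternative that labels a leaf below it. Hence, no third agent is ever responsible. Consider the plan in which announcements are truthful, the chair enacts $y$, and the deputy would also choose $y$. If at most one agent deviates, then the decision is the value of $F$ at the announced profile. Thus, the plan is an ex post equilibrium because $F$ is strategy-proof.
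\end{proof}

This plan may ask the deputy to act against her interest at a node that is never reached. For a quota rule with $3\le\lceil qn\rceil\le n-2$, that feature can be removed. Let the chair and the deputy be the first two agents who announced the prevailing side. The chair enacts this side iff it is her favorite, and the deputy chooses her own favorite. A single member of the losing side cannot stop the other side from prevailing, and at least one of the two officers is then its sincere supporter. So, this plan is again an ex post equilibrium.

Only the two officers can be responsible in this variant. Once a side is certain to prevail, the officers are fixed, and the previous argument applies. Before that, the other agents can keep any given agent out of office. If she makes, or has made, one of the first two announcements for a side, then all remaining speakers announce the opposite side, and her side loses.

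\section{Conclusion}

Judged by what the agents can do, an elected dictatorship may be as democratic as a majority vote. We have shown that private preferences change this picture. With a common domain and unique favorites, ex post equilibrium turns a deterministic diffusion-free mechanism into the rule of one fixed agent. With conditionally independent types and an absolutely continuous prior density, Bayesian equilibrium leaves a clear majority with a chance of losing that does not vanish as the group grows. In this setting, a designer of a finite deterministic public process must choose between majority rule and freedom from diffusion.

The constant that our proof of Theorem~\ref{main theorem} provides is very small, and we do not know its best value even for the uniform prior. The theorem also does not cover a designer who knows $p$ exactly, or agents who have private information about each other.

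\begin{thebibliography}{99}
\small

\bibitem[Bar-Yossef et~al.(2004)]{bjks04}
Bar-Yossef, Z.; Jayram, T.~S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. {\em Journal of Computer and System Sciences}, 68(4).

\bibitem[Battaglini(2017)]{b17}
Battaglini, M. 2017. Public protests and policy making. {\em Quarterly Journal of Economics}, 132(1).

\bibitem[Bergemann and Morris(2005)]{bm05}
Bergemann, D.; and Morris, S. 2005. Robust mechanism design. {\em Econometrica}, 73(6).

\bibitem[Chatterji et~al.(2014)]{csz14}
Chatterji, S.; Sen, A.; and Zeng, H. 2014. Random dictatorship domains. {\em Games and Economic Behavior}, 86.

\bibitem[Frankfurt(1969)]{f69}
Frankfurt, H.~G. 1969. Alternate possibilities and moral responsibility. {\em The Journal of Philosophy}, 66(23).

\bibitem[Gibbard(1973)]{g73}
Gibbard, A. 1973. Manipulation of voting schemes: A general result. {\em Econometrica}, 41(4).

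\bibitem[Gibbard(1977)]{g77}
Gibbard, A. 1977. Manipulation of schemes that mix voting with chance. {\em Econometrica}, 45(3).

\bibitem[Gill and Levit(1995)]{gl95}
Gill, R.~D.; and Levit, B.~Y. 1995. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1(1--2).

\bibitem[Gro{\ss}er and Palfrey(2014)]{gp14}
Gro{\ss}er, J.; and Palfrey, T.~R. 2014. Candidate entry and political polarization: An antimedian voter theorem. {\em American Journal of Political Science}, 58(1).

\bibitem[Hurwicz and Schmeidler(1978)]{hs78}
Hurwicz, L.; and Schmeidler, D. 1978. Construction of outcome functions guaranteeing existence and Pareto optimality of Nash equilibria. {\em Econometrica}, 46(6).

\bibitem[Jiang and Naumov(2025)]{jn25}
Jiang, J.; and Naumov, P. 2025. Responsibility gap and diffusion in sequential decision-making mechanisms. arXiv:2507.02582.

\bibitem[Levit and Malenko(2011)]{lm11}
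Levit, D.; and Malenko, N. 2011. Nonbinding voting for shareholder proposals. {\em The Journal of Finance}, 66(5).

\bibitem[Mohsen and Naumov(2026)]{mn26}
Mohsen, S.; and Naumov, P. 2026. Peer oversight in collective decision making. arXiv:2608.28754.

\bibitem[Morgan and Stocken(2008)]{ms08}
Morgan, J.; and Stocken, P.~C. 2008. Information aggregation in polls. {\em American Economic Review}, 98(3).

\bibitem[Moulin(1980)]{m80}
Moulin, H. 1980. On strategy-proofness and single peakedness. {\em Public Choice}, 35(4).

\bibitem[Myerson(1982)]{m82}
Myerson, R.~B. 1982. Optimal coordination mechanisms in generalized principal--agent problems. {\em Journal of Mathematical Economics}, 10(1).

\bibitem[Naumov and Tao(2025a)]{nt25diffusion}
Naumov, P.; and Tao, J. 2025a. Diffusion of responsibility in collective decision making. arXiv:2506.07935.

\bibitem[Naumov and Tao(2025b)]{nt25gap}
Naumov, P.; and Tao, J. 2025b. Responsibility gap in collective decision making. arXiv:2505.06312.

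\bibitem[Russo(1981)]{r81}
Russo, L. 1981. On the critical percolation probabilities. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56.

\bibitem[Satterthwaite(1975)]{s75}
Satterthwaite, M.~A. 1975. Strategy-proofness and Arrow's conditions. {\em Journal of Economic Theory}, 10(2).

\end{thebibliography}

\clearpage

\begin{center}
{\LARGE\bf Technical Appendix}
\end{center}

\noindent{\bf Lemma~\ref{NT lemma}.} {\em Every deterministic diffusion-free mechanism is an elected dictatorship.}

\begin{proof}
Call an alternative {\em available} at a node if it labels a leaf in the subtree of that node. We first show that if agent $a$ can prevent an available alternative $y$ at a node $v$, then she can force $y$ at $v$.

Agent $a$ is responsible at each leaf below $v$ that is labeled with $y$. Consider a node $h$ in the subtree of $v$ such that $y$ is available at $h$ and $h$ belongs to an agent $b\ne a$. Then $y$ is available at every child of $h$. Otherwise, $b$ would also be responsible at a leaf below $h$ labeled with $y$. Hence, $a$ forces $y$ by always moving to a child at which $y$ is available.

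Now consider any root-to-leaf path. All alternatives are available at the root, but not at the leaf. Let $v$ be the last node on the path at which all of them are available, and let $v$ belong to agent $a$. By moving along the path, $a$ can prevent some alternative $y$. Thus, she can force $y$ at $v$. Then she can prevent each of the other alternatives at $v$, and so she can force each of them too. Therefore, $a$ is a dictator at $v$.
\end{proof}

\noindent{\bf Lemma~\ref{moment lemma}.} {\em There is a constant $\Gamma$, depending only on $K$ and $q$, such that $E_p[\Close T^2]\le\Gamma/m(p)$ for each $p\in(0,1)$.}

\begin{proof}
Fix a close checkpoint $h$. We write $x_a$, $M$, and $m$ for $x_a(h)$, $M(h)$, and $m(p)$. Conditional on $h$, the variable $\delta_a$ is a function of $\theta_a$. We claim that
\begin{equation}\label{delta facts}
E_q[\delta_a\mid h]=x_a\qquad\text{and}\qquad|\delta_a|\le\beta^2|x_a|.
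\end{equation}
The equality holds in both cases of~\eqref{delta} because $E_q[\xi_a\mid h]=x_a$. If $\tau_a$ reverts, then the inequality follows from $0\le1-q\xi_a\le\beta$ and $1-qx_a\ge1-q\ge1/\beta$. If it does not revert, then $x_a>1$ because $h$ is close. In that case, $|\delta_a|=|\xi_a|\le\beta\le\beta^2|x_a|$.

Put $\eta_a=1+zx_a$ and $V=\sum_ax_a^2/\eta_a$. Note that $1+z\xi_a\ge m$. Hence, $\eta_a=E_q[1+z\xi_a\mid h]\ge m$. By item~3 of Lemma~\ref{product lemma} and statement~\eqref{delta facts},
$$
E_p[T_a\mid h]=\frac{x_a}{\eta_a}=x_a-\frac{zx_a^2}{\eta_a},\qquad
E_p[T_a^2\mid h]=\frac1{\eta_a}\,E_q\Bigl[\frac{\delta_a^2}{1+z\xi_a}\Bigm|h\Bigr]\le\frac{\beta^4x_a^2}{m\,\eta_a}.
$$
The variables $T_a$ are conditionally independent by item~2 of Lemma~\ref{product lemma}. Thus,
\begin{equation}\label{conditional moment}
E_p[T^2\mid h]\le(M-zV)^2+\frac{\beta^4V}{m}\le2K^{3/2}+2V^2+\frac{\beta^4V}{m}.
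\end{equation}

Let $\Lambda=\prod_a\eta_a$, $D=\exp(K^{3/4}+\beta)$, and $\bar K=K+\beta^2$. Since $\eta_b\le\exp(zx_b)$ for each agent $b$,
$$
\Lambda\le\exp(zM)\le D\qquad\text{and}\qquad\Lambda/\eta_a\le\exp(z(M-x_a))\le D.
$$
Together with~\eqref{J bound}, this gives $\Lambda V\le D\bar K$. Also, $V\le\bar K/m$. Multiplying~\eqref{conditional moment} by $\Lambda$ and using $m\le1$, we get
$$
\Lambda\,E_p[T^2\mid h]\le\frac{\Gamma}{m},\qquad\text{where }\Gamma=D\,\bigl(2K^{3/2}+2\bar K^2+\beta^4\bar K\bigr).
$$
Finally, $P_p(h)=\Lambda P_q(h)$ by item~1 of Lemma~\ref{product lemma}. To finish the proof, multiply the last inequality by $P_q(h)$ and sum over all close checkpoints.
\end{proof}

\noindent{\bf Lemma~\ref{conversion lemma}.} {\em Let $\gamma>0$, and let $W\ge0$ be an integrable function on $[0,1]$ that vanishes almost everywhere on the set where $\pi=0$. There are $c>0$ and $n_0$, depending only on $\pi$, $q$, $\gamma$, and $W$, with the following property. If $n\ge n_0$ and $\int_0^1W\sqrt e\,dp\ge\gamma$, then the decision is a $c$-upset with probability at least $c$.}

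\begin{proof}
By dominated convergence, the integral of $W$ over the set where $W>R\pi$ tends to $0$ as $R\to\infty$. Fix $R>0$ for which this integral is at most $\gamma/2$. Because $e\le1$, the assumption of the lemma and the Cauchy--Schwarz inequality give
$$
\frac\gamma2\le R\int_0^1\pi\sqrt e\,dp\le R\Bigl(\int_0^1\pi e\,dp\Bigr)^{1/2}.
$$
Hence, the event $Y\ne\chi(p)$ has probability at least $\varepsilon=\gamma^2/(4R^2)$.

Choose $c\in(0,\varepsilon/3]$ so that the event $|p-q|\le2c$ has probability at most $\varepsilon/3$. By Chebyshev's inequality, the event $|N/n-p|>c$ has probability at most $1/(4nc^2)$. Choose $n_0$ so that this is at most $\varepsilon/3$ for $n\ge n_0$. Then, with probability at least $\varepsilon/3\ge c$, we have
$$
Y\ne\chi(p),\qquad|p-q|>2c,\qquad|N/n-p|\le c.
$$
In this event, $N/n$ is on the same side of $q$ as $p$ and is farther than $c$ from $q$. Therefore, the decision is a $c$-upset by Definition~\ref{upset}.
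\end{proof}

\end{document}
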